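# On Extending a Calculus of *H*-Differentials Beyond Lipschitzian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawhid and Gowda (Computational Optimization and Applications, 17, 279–299, 2000) used $H$-differentials to obtain optimality conditions and to study nonlinear complementarity problems. Every calm function has many $H$-differentials, and their results depend on which one is picked.

In this paper, we ask whether the choice can be made once and for all. We consider rules that select an $H$-differential for each map in a class containing the Lipschitzian maps and closed under composition and pairing. A rule must return the matrix of a linear map, give bounded sets to Lipschitzian maps, and obey the pairing and chain rules up to closed convex hulls. We prove that such a rule can give a bounded set to a map only if the map agrees to first order with a Lipschitzian one. If the rule also returns the Fréchet derivative of every differentiable map, then it is bounded on exactly these maps, and for the real valued ones its closed convex hull is the Michel–Penot subdifferential. We also show that the corresponding systems of rules without convex hulls cannot be satisfied on the Lipschitzian maps.

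**Keywords:** $H$-differential, calm function, chain rule, Michel–Penot subdifferential, stationary point, row-$\mathbf P_0$-property

## 1. Introduction

The $H$-differentials of Gowda and Ravindran [3] include the Fréchet derivative and the Clarke generalized Jacobian as special cases. In [13], Tawhid and Gowda applied them to optimization and complementarity problems. They recorded that $H$-differentiability is the same as calmness, so that everything depends on finding a suitable $H$-differential. The sum, chain and max rules produce one from a *formula* for a function, but two formulas for the same function may produce unrelated sets.

In this paper, we ask for which functions a bounded $H$-differential can be attached to the *function itself*, in a way that respects the chain rule. This can be done for differentiable functions and for Lipschitzian functions. How much further into the calm functions can one go? For instance, $x\sin(1/x)$ has a smallest $H$-differential at the origin, namely $[-1,1]$. Can this function be admitted?

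We call a rule of the kind described in the abstract an $H$-calculus (Definition 2). Our main result, Theorem 4, states that if an $H$-calculus gives a bounded set to $f$ at $\bar x$, then

$$f(x)=u(x)+o(\|x-\bar x\|)\quad\text{for some Lipschitzian } u. \tag{1}$$

Thus $x\sin(1/x)$ cannot be admitted, whatever bounded set is offered for it. We assume no continuity or measurability of $f$ away from $\bar x$. Conversely, the functions (1) carry a bounded $H$-calculus that extends the Fréchet derivative, and it is essentially unique. For real valued $f$, its closed convex hull must be the Michel–Penot subdifferential. For vector valued $f$, the closed convex hull of its action on each direction is determined. In Section 7 we show that the rules in the unconvexified form of [3] and [13] cannot hold for any fixed choice on the Lipschitzian maps. Section 8 returns to the two applications in [13].

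The closest earlier results that we know are the minimality theorems of Ioffe [5, 6] for the approximate and Clarke subdifferentials. These concern subdifferentials on a prescribed class of functions and assume upper semicontinuity in the base point. Here the class is the unknown, and we assume neither semicontinuity nor any relation to Clarke's construction. Michel and Penot [9, 10] established the calculus of their subdifferential. Demyanov and Jeyakumar [2] and Jeyakumar and Luc [7] found smaller sets for individual functions. The axiomatic differentiation theories of Sussmann [12] allow each map many differentials, as [3] does.

## 2. Preliminaries

We move the base point and its image to the origin. Thus a *map* is a function $f:R^n\to R^m$, for any $n,m\ge1$, with $f(0)=0$. Maps that agree near $0$ are identified, and "Lipschitzian" means Lipschitzian near $0$. A statement about a function $f$ at $\bar x$ refers to the map $f(\bar x+\cdot)-f(\bar x)$.

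The *pairing* of maps $f,g$ on $R^n$ is $(f,g):x\mapsto(f(x),g(x))$. We write $e_j$ for the coordinate vectors and $\overline{co}$ for the closed convex hull. Linear functionals are identified with row vectors. Sums and products of sets of matrices are taken elementwise.

*Definition 1* ([3]). A nonempty set $T\subseteq R^{m\times n}$ is an *$H$-differential* of the map $f$ if every sequence $x^k\to0$ has a subsequence along which $f(x^k)-Ax^k=o(\|x^k\|)$ for some $A\in T$.

*Example 1.* Let $f(x)=|x_1|-|x_2|$, a familiar example in the theory of convexificators. Since $|f(x)|\le|x_1\pm x_2|$, both segments $\{\lambda(1,1):|\lambda|\le1\}$ and $\{\lambda(1,-1):|\lambda|\le 1\}$ are $H$-differentials. Their intersection $\{0\}$ is not. So one cannot simply choose the smallest $H$-differential.

*Definition 2.* Let $\mathcal F$ be a class of maps that contains all Lipschitzian maps and is closed under composition and pairing. An *$H$-calculus* on $\mathcal F$ assigns an $H$-differential $T(f)$ to each $f\in\mathcal F$ so that:

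- **(C1)** $T(L)=\{L\}$ for linear $L$, and $T(f)$ is bounded for Lipschitzian $f$;
- **(C2)** $T((f,g))\subseteq\overline{co}\,T(f)\times\overline{co}\,T(g)$, where a pair of matrices is stacked vertically;
- **(C3)** $T(g\circ f)\subseteq\overline{co}\,[T(g)T(f)]$.

The calculus is *bounded* if every $T(f)$ is bounded. It is *Fréchet-consistent* if every map $f$ that is Fréchet differentiable at $0$ belongs to $\mathcal F$ and has $T(f)=\{\nabla f(0)\}$.

For real valued $f\in\mathcal F$ we put
$$\sigma_f(e):=\sup\{ae:a\in T(f)\}.$$

**Lemma 1.** *Every $H$-calculus has the following properties.*

(a) *If $T(f)d\subseteq C$ and $T(g)C\subseteq D$, with $D$ closed and convex, then $T(g\circ f)d\subseteq D$.*

(b) *$\mathcal F$ is closed under sums, and $T(f+g)\subseteq\overline{co}\,[T(f)+T(g)]$.*

(c) *If $f$ is real valued and $L$ is an invertible matrix, then $\sigma_{f\circ L}(e)=\sigma_f(Le)$.*

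(d) *For every row vector $w$, $\overline{co}\,T(wf)=\overline{co}\,[wT(f)]$.*

**Proof:** Part (a) is immediate from (C3). For (b), compose $(f,g)$ with addition, which is linear. For (c), apply (C3) to $f\circ L$ and to $f=(f\circ L)\circ L^{-1}$.

In (d), the inclusion $\subseteq$ follows from (C3), and the case $w=0$ from (C1). If $w\ne0$, take an invertible $L$ with first row $w$. Applying (C3) to $f=L^{-1}\circ(Lf)$ gives $LT(f)\subseteq\overline{co}\,T(Lf)$. Taking first rows and using (C2), we get $wT(f)\subseteq\overline{co}\,T(wf)$. □

*Definition 3.* A map $f$ is *Lipschitzian to first order* if $f(x)=u(x)+o(\|x\|)$ for a Lipschitzian map $u$. The class of these maps is denoted by $\mathcal L$. For any real valued map $f$, let

$$f^\diamond(e):=\sup\ \limsup_{k\to\infty}\frac{f(p^k+t_ke)-f(p^k)}{t_k}, \tag{2}$$

where the supremum is over all sequences $t_k\to0^+$ and $p^k=O(t_k)$.

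For $f\in\mathcal L$, passing to a subsequence along which $p^k/t_k$ converges shows that it suffices to take $p^k=t_kp$ with $p$ fixed. Then $f^\diamond$ is the directional derivative of Michel and Penot [9, 10]. It is the support function of a compact convex set $\partial^\diamond f$, the *Michel–Penot subdifferential*. First order approximation by Lipschitzian maps has also been used by Sussmann, under the name of semidifferentiability.

*Example 2.* Let $f(x)=x\sin(1/x)$, with $f(0)=0$. Given $\rho\in(0,1)$ and a choice of sign, take positive sequences $p_k,q_k\to0$ with
$$\sin(1/p_k)=-1,\qquad \sin(1/q_k)=1,\qquad q_k/p_k\to1\pm\rho.$$
With $t_k=|q_k-p_k|$, we get $f^\diamond(\pm1)\ge(2\pm\rho)/\rho$. Hence $f^\diamond(\pm1)=+\infty$ and $f\notin\mathcal L$.

## 3. An *H*-calculus for maps that are Lipschitzian to first order

In this section, we construct a calculus on $\mathcal L$ and give a test for membership in $\mathcal L$. The tools, mollification and infimal convolution, are standard, and the real valued case of the construction is that of [9, 10].

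Let $K$ be a compact convex set of matrices. A globally Lipschitzian $\varphi$ is *of type $K$* if $\nabla\varphi\in K$ almost everywhere. Equivalently, the Jacobians of all mollifications of $\varphi$ lie in $K$ everywhere. The second description shows that the property is preserved under locally uniform limits of $\varphi$ and under intersections of sets $K$. It also gives

$$\varphi(y)-\varphi(x)\in K(y-x). \tag{3}$$

For $f\in\mathcal L$, put $f_t(x):=f(tx)/t$. By the Arzelà–Ascoli theorem, every sequence $t_k\to0^+$ has a subsequence along which $f_{t_k}$ converges uniformly on bounded sets. We call the limits *blow-ups* of $f$. They have a common Lipschitz constant. Let $J(f)$ be the smallest compact convex set $K$ such that every blow-up of $f$ is of type $K$.

**Theorem 1.** *$J$ is a bounded, Fréchet-consistent $H$-calculus on $\mathcal L$. For real valued $f\in\mathcal L$, $J(f)=\partial^\diamond f$.*

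**Proof:** The class $\mathcal L$ is closed under composition and pairing, and it contains the Lipschitzian and the differentiable maps.

Let $0\ne x^k\to0$ and $t_k=\|x^k\|$. Along a subsequence, $x^k/t_k\to d$ and $f_{t_k}\to\varphi$, so that $f(x^k)/t_k\to\varphi(d)$. By (3), $\varphi(d)=Ad$ for some $A\in J(f)$. Thus $J(f)$ is an $H$-differential.

A differentiable map has its derivative as its only blow-up. This gives Fréchet-consistency and (C1). A blow-up of a pairing is a pairing of blow-ups, which gives (C2).

Since $(g\circ f)_t=g_t\circ f_t$, each blow-up of $g\circ f$ has the form $\gamma\circ\varphi$, where $\gamma$ and $\varphi$ are blow-ups of $g$ and $f$. If $\gamma_\varepsilon$ is a mollification of $\gamma$, then $\gamma_\varepsilon\circ\varphi$ is of type $\overline{co}\,[J(g)J(f)]$. So is its limit $\gamma\circ\varphi$. This proves (C3).

For real valued $f$, the number $f^\diamond(e)$ is the supremum of $\varphi(x+e)-\varphi(x)$ over all $x$ and all blow-ups $\varphi$. By (3), $f^\diamond(e)\le\max J(f)e$. Since $\varphi(\tau\,\cdot)/\tau$ is also a blow-up for $\tau>0$, we have $\varphi(x+\tau e)-\varphi(x)\le\tau f^\diamond(e)$. Hence $\nabla\varphi\,e\le f^\diamond(e)$ almost everywhere, and the minimality of $J(f)$ gives $\max J(f)e\le f^\diamond(e)$. □

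**Lemma 2.** *Let $f$ be a real valued map, and suppose $f^\diamond\le q$ for a finite sublinear function $q$. Then for every $\varepsilon>0$ there is a map $u$ with $f(x)-u(x)=o(\|x\|)$ and*

$$u(y)-u(x)\le q(y-x)+\varepsilon\|y-x\|\quad\text{for all }x,y. \tag{4}$$

*In particular, $f\in\mathcal L$.*

**Proof:** We first claim that for every $\eta>0$ there is $\delta(\eta)>0$ such that

$$f(y)-f(x)\le q(y-x)+\eta(\|x\|+\|y\|)\quad\text{when }\|x\|,\|y\|\le\delta(\eta). \tag{5}$$

Suppose that (5) fails for some $\eta$ along $x^k,y^k\to0$. Put $r_k=\|x^k\|+\|y^k\|>0$. We may assume that $(y^k-x^k)/r_k\to e$. Given $\rho>0$, write
$$y^k-x^k=r_ke+\sum_j\alpha_{kj}e_j+\sum_j\rho r_k(-e_j),\qquad \alpha_{kj}/r_k\to\rho .$$
This leads from $x^k$ to $y^k$ in $2n+1$ steps. Each step has a fixed direction, a parameter comparable to $r_k$, and a starting point that is $O(r_k)$. Applying (2) to each step gives
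$$q(e)+\eta\le q(e)+\rho\sum_j[q(e_j)+q(-e_j)].$$
This is false for small $\rho$, and the claim follows.

Now let $q_\varepsilon=q+\varepsilon\|\cdot\|$ and $\delta_0=\delta(\varepsilon/2)$, and define
$$u(y):=\inf_{\|x\|\le\delta_0}\,[f(x)+q_\varepsilon(y-x)].$$
Let $\|y\|\le\delta_0$. Then $u(y)\le f(y)$. By (5), for $\|x\|\le\delta_0$,
$$f(x)+q_\varepsilon(y-x)-f(y)\ \ge\ \tfrac{\varepsilon}{2}(\|x\|-3\|y\|).$$
So the left side is nonnegative when $\|x\|\ge3\|y\|$. When $\|x\|\le3\|y\|\le\delta(\eta)$, it is at least $-4\eta\|y\|$, again by (5). Hence $u(0)=0$ and $f(y)-u(y)=o(\|y\|)$. The subadditivity of $q_\varepsilon$ shows that $u$ is finite everywhere and satisfies (4). □

## 4. An upper estimate for Lipschitzian functions

Condition (C1) says only that $T(u)$ is bounded when $u$ is Lipschitzian. It does not relate the bound to the Lipschitz constant. In this section, we show that the chain rule supplies such a relation. We use the familiar device of splitting an increasing bi-Lipschitz function into factors close to the identity. The difficulty is to bound $T$ uniformly on the factors.

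**Theorem 2.** *Consider any $H$-calculus. Let $u$ be a real valued Lipschitzian map with $u(x+\tau e)-u(x)\le c\tau$ for all $x$ near $0$ and all small $\tau\ge0$. Then $\sigma_u(e)\le c$. Consequently, for every real valued Lipschitzian map $u$, $T(u)$ lies in the Clarke generalized gradient $\partial u(0)$.*

**Proof:** The case $e=0$ is trivial. By Lemma 1, we may take $e=e_1$ and replace $u$ by $cx_1-u$. It then suffices to prove that

$$u\text{ nondecreasing in }x_1\quad\Longrightarrow\quad T(u)e_1\subseteq[0,\infty). \tag{6}$$

Composing $u$ with the projection onto a small cube centered at $0$ does not change it near $0$. So we may assume that $u$ is nondecreasing in $x_1$ and Lipschitzian with constant $\kappa$ on all of $R^n$.

Fix $M>0$. For $\lambda\in[0,M]$, the map
$$F_\lambda(x):=x+\lambda u(x)e_1$$
is a bijection of each line parallel to $e_1$. Put $v_\lambda:=u\circ F_\lambda^{-1}$.

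*Step (1): The sets $T(v_\lambda)$, $\lambda\in[0,M]$, are uniformly bounded.*

Let $z=F_\lambda(x)$ and $z'=F_\mu(x')$, and put $x''=(x_1',x_2,\dots,x_n)$. Note that $\|x''-x'\|\le\|z-z'\|$. By monotonicity,
$$\begin{aligned}|x_1-x_1'|&\le|x_1+\lambda u(x)-x_1'-\lambda u(x'')|\\&=|z_1-z_1'+\mu u(x')-\lambda u(x'')|\\&\le(1+M\kappa)\|z-z'\|+\kappa|\lambda-\mu|\,\|x'\|.\end{aligned}$$
Taking $x=0$ and $\lambda=\mu$ gives $\|x'\|\le(2+M\kappa)\|z'\|$. Hence there is a constant $C$, depending only on $M$ and $\kappa$, with
$$|v_\lambda(z)-v_\mu(z')|\le C\big(\|z-z'\|+|\lambda-\mu|\,\|z'\|\big).$$
Moreover,
$$|\lambda-\mu|\,\|z'\|\le\big|\lambda\|z\|-\mu\|z'\|\big|+M\|z-z'\|.$$
So $U(z,\lambda\|z\|):=v_\lambda(z)$ defines a Lipschitzian function on $\{(z,r):0\le r\le M\|z\|\}$. By McShane's theorem [8], $U$ extends to a Lipschitzian function on $R^{n+1}$.

Now $v_\lambda=U\circ D_\lambda\circ E$, where $E(z)=(z,\|z\|)$ and $D_\lambda(z,r)=(z,\lambda r)$. The Lipschitzian maps $U$ and $E$ do not depend on $\lambda$, and the linear maps $D_\lambda$ are uniformly bounded. By (C1) and (C3), there is $B>0$ such that $\|a\|\le B$ for all $a\in T(v_\lambda)$ and all $\lambda\in[0,M]$.

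*Step (2): Factorization.*

Choose an integer $N\ge MB$, and put $\delta=M/N$. For $j=0,\dots,N-1$, let
$$G_j(z):=F_{(j+1)\delta}\circ F_{j\delta}^{-1}(z)=z+\delta\,v_{j\delta}(z)e_1.$$
By Lemma 1,
$$T(G_j)e_1\subseteq[1-\delta B,\,1+\delta B]\,e_1\subseteq[0,\infty)\,e_1.$$
This ray is closed and convex, and $F_M=G_{N-1}\circ\dots\circ G_0$. Repeated use of Lemma 1(a) gives $T(F_M)e_1\subseteq[0,\infty)\,e_1$.

Since $Mu=(F_M)_1-x_1$, Lemma 1 yields $T(u)e_1\subseteq[-1/M,\infty)$. Letting $M\to\infty$ proves (6).

For the last statement, the hypothesis holds for every $c$ larger than the Clarke directional derivative $u^\circ(0;e)$, which is the support function of $\partial u(0)$ [1]. □

## 5. A lower estimate for arbitrary *H*-differentiable functions

An $H$-differential of $f$ has to account only for increments that start at the origin. In this section, we show that one belonging to a calculus must account for all the increments in (2). The idea is to build from $f$ a symmetric function of two variables by means of an asymmetric formula.

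We need two auxiliary functions, which will be used again in Section 7. Let $t_k>0$, $k\ge1$, satisfy $t_{k+1}\le t_k/10$, and put
$$I_k=[2t_k,6t_k]\subseteq W_k=[t_k,7t_k].$$
The gap between $W_{k+1}$ and $W_k$ has length at least $0.3\,t_k$. Linear interpolation therefore gives Lipschitzian functions $s,\chi:R\to R$, vanishing on $(-\infty,0]$, such that

$$s=t_k\text{ on }W_k,\qquad \chi=t_k\text{ on }I_k,\qquad \chi=0\text{ outside }\textstyle\bigcup_kW_k. \tag{7}$$

**Theorem 3.** *In any $H$-calculus, every real valued $f\in\mathcal F$ satisfies*
$$f^\diamond(e)\le\sigma_f(e)\quad\text{for all }e.$$

**Proof:** We may assume that $e\ne0$ and $\sigma_f(e)<\infty$. After subtracting a linear functional whose value at $e$ is $\sigma_f(e)$, it suffices to show that $\sigma_f(e)\le0$ implies $f^\diamond(e)\le0$.

Suppose instead that $\sigma_f(e)\le0<f^\diamond(e)$. Then there are $c\in(0,1]$, $t_k\to0^+$ and $p^k=O(t_k)$ with

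$$f(p^k+t_ke)-f(p^k)\ge ct_k. \tag{8}$$

Pass to a subsequence with $t_{k+1}\le t_k/10$, and take $s,\chi$ as in (7). Since $p^k=O(t_k)$, interpolation also gives a Lipschitzian map $p:R\to R^n$ equal to $p^k$ on $W_k$. For $(x,y)\in R^2$, define

$$\begin{aligned}\theta(x,y)&:=\max\{0,\ \min\{x,y\}-2s(y)\},\\ G(x,y)&:=f\big(p(y)+\theta(x,y)e\big)-f\big(p(y)\big),\\ b(x,y)&:=\max\big\{0,\ \min\{G(x,y),\ 6s(y)-\max\{x,y\},\ 4\chi(y)\}\big\}.\end{aligned}\tag{9}$$

These maps belong to $\mathcal F$. In the rest of the proof, $e_1,e_2$ are the coordinate vectors of $R^2$.

*Step (1): $\sigma_b(e_1)\le0$.*

If a map $h\in\mathcal F$ depends only on $y$, it factors through the projection $(x,y)\mapsto y$, so $T(h)e_1=\{0\}$. The function $\theta$ is nondecreasing in $x$, so $T(\theta)e_1\subseteq[0,\infty)$ by Theorem 2. Hence the map $h(x,y)=p(y)+\theta(x,y)e$ satisfies
$$T(h)e_1\subseteq[0,\infty)\,e.$$
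As $\sigma_f(e)\le0$, Lemma 1(a) gives $\sigma_{f\circ h}(e_1)\le0$. The second term of $G$ depends only on $y$, so $\sigma_G(e_1)\le0$.

The other two entries of the minimum defining $b$ are Lipschitzian and nonincreasing in $x$. They satisfy the same inequality by Theorem 2.

The outer function $\xi\mapsto\max\{0,\min\{\xi_1,\xi_2,\xi_3\}\}$ is nondecreasing in each variable. By Theorem 2, the set assigned to it consists of nonnegative vectors. The claim now follows from (C2) and Lemma 1(a).

*Step (2): $b(x,y)=b(y,x)$.*

If $y\notin\bigcup_kW_k$, then $\chi(y)=0$ and so $b(x,y)=0$.

Suppose that $y\in W_k$ but $(x,y)\notin I_k\times I_k$. Then either $\min\{x,y\}<2t_k$, so that $G(x,y)=0$, or $\max\{x,y\}>6t_k$. In both cases $b(x,y)=0$.

On $I_k\times I_k$ we have $6t_k-\max\{x,y\}\le4t_k=4\chi(y)$, and therefore

$$b(x,y)=\max\Big\{0,\ \min\big\{f\big(p^k+(\min\{x,y\}-2t_k)e\big)-f(p^k),\ \ 6t_k-\max\{x,y\}\big\}\Big\}. \tag{10}$$

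Thus $b$ is symmetric on each square $I_k\times I_k$ and vanishes elsewhere.

*Step (3): The contradiction.*

By Step (2) and Lemma 1(c), $\sigma_b(e_2)=\sigma_b(e_1)\le0$. So $a(e_1+e_2)\le0$ for every $a\in T(b)$.

On the other hand, (8) and (10) give $b(3t_k,3t_k)\ge ct_k$. Since $T(b)$ is an $H$-differential, some $a\in T(b)$ satisfies $3a(e_1+e_2)\ge c>0$. This is a contradiction. □

## 6. The domain and the uniqueness of a bounded *H*-calculus

We now combine the two estimates.

**Theorem 4.** *Let $T$ be an $H$-calculus on $\mathcal F$.*

(a) *If $f\in\mathcal F$ and $T(f)$ is bounded, then $f\in\mathcal L$.*

(b) *If $f\in\mathcal F\cap\mathcal L$, then $J(f)d\subseteq\overline{co}\,[T(f)d]$ for all $d$.*

(c) *Suppose $T$ is Fréchet-consistent. Then $\mathcal L\subseteq\mathcal F$, and for every $f\in\mathcal L$ the set $T(f)$ is bounded and*
$$\overline{co}\,[T(f)d]=J(f)d\quad\text{for all }d.$$
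*In particular, $\overline{co}\,T(f)=\partial^\diamond f$ for real valued $f\in\mathcal L$.*

*Hence $\mathcal L$ is the largest class that carries a bounded $H$-calculus, and the only class that carries a bounded Fréchet-consistent one.*

**Proof:** (a) By Lemma 1(d), $T(f_i)$ is bounded for each component $f_i$. So $\sigma_{f_i}$ is a finite sublinear function. By Theorem 3, $f_i^\diamond\le\sigma_{f_i}$, and Lemma 2 gives $f_i\in\mathcal L$.

(b) Let $w$ be a row vector. Apply Lemma 1(d) to both $J$ and $T$, and use Theorems 1 and 3. This gives

$$\max\,wJ(f)d=(wf)^\diamond(d)\le\sigma_{wf}(d)=\sup\,wT(f)d. \tag{11}$$

As $w$ is arbitrary, (b) follows by separation.

(c) Each $f\in\mathcal L$ is the sum of a Lipschitzian map and a map with zero derivative, so $f\in\mathcal F$. Fix $w$ and $\varepsilon>0$, and apply Lemma 2 to $wf$ with $q=(wf)^\diamond$. We obtain $wf=u+r$, where $u$ satisfies (4) and $r(x)=o(\|x\|)$. Since $T(r)=\{0\}$, Lemma 1(b) and Theorem 2 give
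$$\sigma_{wf}(d)\le\sigma_u(d)\le(wf)^\diamond(d)+\varepsilon\|d\|.$$
Thus equality holds in (11), which proves the stated identity. Taking $d=e_1,\dots,e_n$ shows that $T(f)$ is bounded.

The last assertion follows from (a), (c) and Theorem 1. □

*Remarks.* Fréchet-consistency is needed in (c). The Clarke generalized Jacobian is a bounded $H$-calculus on the Lipschitzian maps (see [3], and [4] for its chain rule). It gives $[-1,1]$ to $x^2\sin(1/x)$, whereas $J$ gives $\{0\}$.

The boundedness in (C1) is also needed. The rule that assigns to $f\in\mathcal L$ the affine hull of $J(f)$ satisfies all the other conditions. To see (C3), note that the convex hull of a product $(B+\mathcal X)(A+\mathcal Y)$ of affine spaces is affine: it contains the lines through $BA$ in the directions $XA$, $BY$ and $XY$, for all $X\in\mathcal X$ and $Y\in\mathcal Y$.

## 7. Rules without the convex hull

The rules in [3] and [13] involve no convex hulls. For example, Theorem 2 of [13] shows that $T(f)\cup T(g)$ is an $H$-differential of both $\max\{f,g\}$ and $\min\{f,g\}$. In this section, we show that the sets produced by such rules must depend on the formula used, even for Lipschitzian maps. No boundedness is assumed.

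Take $t_k=10^{-k}$, and let $s,\chi$ be as in (7). For $z=(x,y)\in R^2$ and $\lambda\in[0,1]$, put
$$\beta(z):=\sum_k\max\{0,\ t_k-\|z-4t_ke_1\|_\infty\},\qquad \ell_\lambda(z):=x+\lambda y.$$
The $k$th term vanishes outside the square $Q_k=[3t_k,5t_k]\times[-t_k,t_k]$. These squares are disjoint, $\beta$ is Lipschitzian, and

$$\ell_\lambda(Q_k)\subseteq I_k,\qquad 0\le\beta\le t_k\text{ on }Q_k,\qquad\beta(4t_ke_1)=t_k. \tag{12}$$

**Theorem 5.** *There is no assignment of an $H$-differential $T(f)$ to every real valued Lipschitzian map on $R$ and on $R^2$ with all of the following properties:*

(i) *$T(\ell)=\{\ell\}$ and $T(g\circ\ell)\subseteq T(g)\ell$ for linear $\ell:R^2\to R$;*

(ii) *$T(f+g)\subseteq T(f)+T(g)$;*

(iii) *$T(\max\{f,g\})$ and $T(\min\{f,g\})$ are contained in $T(f)\cup T(g)$.*

**Proof:** Fix $\lambda\in[0,1]$ and write $S=s\circ\ell_\lambda$. We claim that

$$\beta=\max\big\{0,\ \min\{x-3S,\ 5S-x,\ S-y,\ S+y,\ \chi\circ\ell_\lambda\}\big\}. \tag{13}$$

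If $\ell_\lambda(z)\notin\bigcup_kW_k$, both sides vanish. Suppose $\ell_\lambda(z)\in W_k$. Then $z\notin Q_j$ for $j\ne k$, and the minimum of the first four entries is $t_k-\|z-4t_ke_1\|_\infty$. If this number is positive, then $z\in Q_k$ and the fifth entry equals $t_k$, so it does not affect the minimum. Otherwise both sides vanish. This proves (13).

Let $V=\{0,\pm e_1^T,\pm e_2^T\}$. By (i)–(iii) and (13),
$$T(\beta)\subseteq V+R\,\ell_\lambda\quad\text{for every }\lambda\in[0,1].$$
If $a\notin V$, then each of the five vectors $a-v$, $v\in V$, is a multiple of at most one $\ell_\lambda$. Hence $T(\beta)\subseteq V$. But Definition 1, applied to the sequence $4t_ke_1$, requires some $a\in T(\beta)$ with $ae_1=1/4$. This is a contradiction. □

The next result holds whatever sets are assigned to $\max$ and $\min$.

**Theorem 6.** *There is no assignment of an $H$-differential $T(f)$ to every Lipschitzian map such that $T(L)=\{L\}$ for linear $L$ and*
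$$T((f,g))\subseteq T(f)\times T(g),\qquad T(g\circ f)\subseteq T(g)T(f).$$

**Proof:** Put $w_\lambda=\ell_\lambda+\beta$. By (12), both $w_\lambda$ and $\ell_\lambda$ map $Q_k$ into $W_k$, and they agree outside the squares. So $s\circ w_\lambda=s\circ\ell_\lambda$.

Consider the map $F=(w_0,\ s\circ w_0,\ w_1,\ s\circ w_1)$. Definition 1, applied to the sequence $4t_ke_1$, gives $A\in T(F)$ with
$$Ae_1=(5/4,\ 1/4,\ 5/4,\ 1/4)^T.$$
Let $A_1,\dots,A_4$ be the rows of $A$.

The first two rows form a matrix in $T((w_0,s\circ w_0))$. This map factors through the real valued map $w_0$, so the matrix has rank at most one. Also, $A_2\in T(s\circ\ell_0)$ is a nonzero multiple of $\ell_0$. It follows that $A_1=\frac54\ell_0$. In the same way, $A_3=\frac54\ell_1$.

Let $L$ be an invertible matrix with first row $(-1,0,1,0)$. From $F=L^{-1}\circ(LF)$ we get $LA\in T(LF)$. The first component of $LF$ is the linear map $\ell_1-\ell_0$, so $A_3-A_1=\ell_1-\ell_0$. This contradicts $A_3-A_1=\frac54(\ell_1-\ell_0)$. □

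*Remark.* The functions $s$ and $\beta$ are not directionally differentiable at $0$. On the smaller class of lexicographically smooth maps, Nesterov [11] has a chain rule that needs no convex hull.

## 8. Stationary points and the row-$\mathbf P_0$-property

In [13], a point is called *stationary* if $0$ lies in the closed convex hull of the chosen $H$-differential. Theorem 3 of that paper shows that local minimizers are stationary.

**Corollary 1.** *Let $T$ be an $H$-calculus and let $f\in\mathcal F$ be real valued. If $f^\diamond(e)\ge0$ for all $e$, then $0\in\overline{co}\,T(f)$. The converse holds if $T$ is Fréchet-consistent and $f\in\mathcal L$.*

**Proof:** We have $0\in\overline{co}\,T(f)$ if and only if $\sigma_f\ge0$. Now apply Theorem 3 and Theorem 4(c). □

*Example 3.* Let $f(x)=|x_1|-|x_2|+x_1/2$. By Example 1, the segment $\{(\lambda+\frac12,\lambda):|\lambda|\le1\}$ is an $H$-differential. It misses $0$, and so certifies that the origin is not a local minimizer. However, $\partial^\diamond f=[-\frac12,\frac32]\times[-1,1]$ contains $0$. No $H$-calculus can therefore produce such a certificate.

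A set of $n\times n$ matrices has the *row-$\mathbf P_0$-property* if every matrix whose $i$th row is, for each $i$, the $i$th row of some member has nonnegative principal minors. Theorem 8 of [13] assumes that $f$ has a compact $H$-differential at $\bar x$ with this property. It concludes that $\bar x$ is a local minimizer of the Fischer–Burmeister merit function if and only if it solves the complementarity problem.

**Corollary 2.** *Suppose some $H$-calculus assigns to $f:R^n\to R^n$ at $\bar x$ a bounded set with the row-$\mathbf P_0$-property. Then $f$ is Lipschitzian to first order at $\bar x$, and $J(f)$ is a compact $H$-differential with the row-$\mathbf P_0$-property.*

**Proof:** The first assertion is Theorem 4(a). By (11) with $w=e_i^T$, the $i$th rows of $J(f)$ lie in the closed convex hull of the $i$th rows of $T(f)$. A principal minor is continuous, and it is affine in each row separately. It therefore stays nonnegative when each set of rows is replaced by its closed convex hull. □

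Thus $J$ verifies the hypothesis of that theorem whenever any $H$-calculus does. The theorem itself reaches further.

*Example 4.* The function $f(x)=2x+x\sin(1/x)-1$, with $f(0)=-1$, has the $H$-differential $[1,3]$ at $\bar x=0$. So Theorem 8 of [13] applies there. By Example 2 and Theorem 3, every $H$-calculus that admits $f$ at $0$ has $\overline{co}\,T(f)=R$.

## Concluding remarks

We have shown that a bounded calculus of $H$-differentials containing the Lipschitzian maps can be extended to their first order perturbations and no further. If it also respects the Fréchet derivative, then for real valued functions it is the Michel–Penot calculus up to closed convex hulls. Examples 3 and 4 show that the freedom in [13] to choose an $H$-differential for the problem at hand gives conclusions that no $H$-calculus can give.

Two questions are not settled here. For vector valued maps, Theorem 4(c) determines the sets $\overline{co}\,[T(f)d]$, but we do not know whether the matrix set $\overline{co}\,T(f)$ must equal $J(f)$. Also, our proofs use Lipschitzian maps that are not directionally differentiable, so they do not cover calculi on classes that omit such maps.
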